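# When Can a Representation Replace a Covariant Learning Rule?

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent measures distance between parameter vectors, whereas covariant learning rules measure distance between the functions represented. We ask when a change of representation can make the two distances agree up to a constant factor, allowing extra parameters and nonsmooth maps. For a compact connected $m$-dimensional manifold of functions, this can be done on a bounded convex parameter set exactly when the fundamental group is finite, and then $O(m)$ parameters suffice. It can also be done for linear networks whose bottleneck is at least two units narrower than the input and the output. For one-hidden-layer tanh networks with at least seven units, and any input density that is positive on a ball, it cannot be done on any convex subset of a finite-dimensional normed space or a Hilbert space, even if the weights are bounded by three. For one-hidden-layer ReLU networks with at least five units, we give input distributions with rare inputs of probability $\delta^2$ for which every representation with $n$ parameters has distortion $\Omega(1/(n\delta\log(1/\delta)))$. Both negative results have a topological cause.

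## 1 Introduction

When gradient descent is badly scaled, the designer of a learning system has two remedies. One is to change the *learning rule*, as natural gradient methods do [1]. The other is to change the *representation*, as whitening and weight normalization do [2, 3]. Thomas, Dann, and Brunskill [4] develop the first remedy. They separate *what* a system can represent from *how* it is represented, and construct rules that are insensitive to the latter to first order. Their motivation is that it can be unclear, especially for neural networks, how to choose parameters whose Euclidean distance is meaningful. This leaves open whether such parameters are hard to find or do not exist.

Consider a system that must store a unit vector in $\mathbb R^3$. If it stores latitude and longitude, then a small change near a pole can require a large change of longitude. If it stores $\theta$ and uses $\theta/\|\theta\|$, then the output is too sensitive for small $\theta$ and too insensitive for large $\theta$. A third option is to remove a small hole from the sphere and store a point of the remaining disc. This is well scaled, but learning is blocked at the edge of the hole. Suppose, however, that the system also stores the position of the hole. It can then move the hole out of the way. With a suitably shaped hole, every change of the unit vector can be achieved by a comparable change of the parameters.

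We call such a representation *faithful*. In this paper we study which function classes have one. We first extend the example to every compact connected manifold with finite fundamental group (Theorem 1). We then treat linear networks with a sufficiently narrow bottleneck (Theorem 2), which shows that a singular class can also have a faithful representation.

Our main result is that nonlinear networks are different. They contain two very short loops that cannot be contracted, or interchanged, without moving a much larger distance. A representation must then use different parameter vectors for different histories of travel around these loops, and there are too many histories (Theorem 3). For one-hidden-layer tanh networks with at least seven units and an input density that is positive on a ball, this rules out every faithful representation in a finite-dimensional normed space or a Hilbert space (Theorem 4). For one-hidden-layer ReLU networks with at least five units, it shows that rare inputs can cause ill-conditioning that no such representation removes (Theorem 5).

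Earlier negative results concern a particular parameterization or require smoothness. Petersen et al. [5] show that the usual weights cannot be recovered stably from the function, and Berner et al. [6] restore stability for restricted shallow ReLU networks in a Sobolev seminorm. Levin et al. [7] show that smooth parameterizations create spurious stationary points where the tangent cone of the class is not a linear space. That obstruction applies to low-rank matrices, so by Theorem 2 it does not decide our question.

In geometry, faithful maps are called *Lipschitz quotient maps* [8]. Theorem 1 is a Lipschitz counterpart of Walsh's existence theorem for open maps [9]. Theorem 3 localizes a known type of argument, which compares growth in Euclidean space with growth in a universal cover; see Le Donne and Pankka [10]. Our contribution on the negative side is to find this obstruction inside standard neural networks.

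## 2 Notation and Definitions

Let $\nu$ be a probability distribution over inputs and let $\|V\|$ be the $L^2(\nu)$ norm of a function $V$. Up to a constant, this gives the distance that is principally used in [4]. A *function class* is a set $\mathcal C\subseteq L^2(\nu)$. Let $d(V,V')$ be the infimum of the lengths of paths in $\mathcal C$ from $V$ to $V'$. This is the distance underlying the natural gradient. Using it means that we do not charge a representation for detours that the class itself imposes. In Theorem 1, $\mathcal C$ may instead be any Riemannian manifold, such as a statistical model with the Fisher metric.

A *representation* is a map $\psi:\Theta\to\mathcal C$, where $\Theta$ is a convex subset of a normed space. It has $n$ parameters if that space has dimension $n$. A parameterized function $f$ gives the representation $\psi(\theta)=f(\cdot,\theta)$.

**Definition 1** (Faithful Representation). *A representation $\psi$ is faithful with condition number $K$ if, after rescaling the norm on the parameters,*

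1. *$d(\psi(\theta),\psi(\theta'))\le\|\theta-\theta'\|$ for all $\theta,\theta'\in\Theta$, and*
2. *for all $\theta\in\Theta$ and $V\in\mathcal C$ there is $\theta'\in\Theta$ with $\psi(\theta')=V$ and $\|\theta-\theta'\|\le K\,d(\psi(\theta),V)$.*

Intuitively, the first condition excludes exploding gradients and the second excludes vanishing gradients. We use the same definition for maps between metric spaces. Bi-Lipschitz homeomorphisms are faithful, as are compositions and finite products of faithful maps. Applying a sawtooth function to each coordinate maps $\mathbb R^n$ faithfully onto a cube, so box constraints can always be removed.

The following standard fact about metric regularity [11] connects the definition to learning. Write
$$|\nabla L|(a):=\limsup_{a'\to a}\frac{\max\{L(a)-L(a'),0\}}{\operatorname{dist}(a,a')}$$
for the rate of steepest descent of a loss $L$. For a smooth loss at an interior point of a smooth class, this is the norm of the natural gradient.

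**Property 1.** *If $\psi$ is faithful with condition number $K$, then for every loss $L:\mathcal C\to\mathbb R$ and every $\theta$,*
$$K^{-1}|\nabla L|(\psi(\theta))\le|\nabla(L\circ\psi)|(\theta)\le|\nabla L|(\psi(\theta)).\tag{1}$$
*Conversely, if $\Theta$ is complete, $d$ is finite, $\psi$ is 1-Lipschitz, and (1) always holds, then $\psi$ is faithful with every condition number $K'>K$.*

*Proof.* The two inequalities follow from the two conditions of Definition 1. For the converse, let $h=d(\psi(\cdot),V)$. By (1), $|\nabla h|\ge1/K$ wherever $h>0$. Ekeland's variational principle gives $\theta'$ with $h(\theta')+\|\theta'-\theta\|/K'\le h(\theta)$ and $|\nabla h|(\theta')\le1/K'$. Hence $h(\theta')=0$. □

So a faithful representation is one in which ordinary steepest descent matches natural steepest descent in rate, up to a constant, for every loss and from every initialization. In particular, it creates no new local minima.

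## 3 How to Make a Representation Faithful

Any compact manifold can be assembled from balls by attaching pieces called *handles*. Drilling a hole through a handle undoes its attachment. If the hole has codimension at least two, then it can be moved around any point that we wish to reach, as in the introduction. This gives a complete answer for compact smooth classes.

**Theorem 1.** *Let $\mathcal C$ be a compact connected smooth Riemannian manifold of dimension $m\ge1$, with or without boundary. Then $\mathcal C$ has a faithful representation on a bounded convex set if and only if its fundamental group is finite. In that case it has one on a cube, and one on $\mathbb R^n$, with $n\le\max\{3m-2,16\}$ parameters.*

**Proof.** *See Appendix A.* □

This covers spheres of dimension at least two and the rotation groups $SO(p)$ for $p\ge3$. Notice that there is no condition on curvature or higher homology. By contrast, the related quasiregular maps from $\mathbb R^m$, which use no extra parameters, exist only for closed manifolds with small cohomology [12].

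## 4 Faithful Representation of Linear Networks

A linear network with $q$ inputs, $p$ outputs, and a narrowest hidden layer of $r$ units represents the maps $x\mapsto Ax$ with $\operatorname{rank}A\le r$, whatever its depth. This class is singular at every matrix of rank below $r$.

**Theorem 2.** *Let $1\le r\le\min\{p,q\}-2$, and let the inputs have a finite, positive definite second moment matrix. Then the linear maps of rank at most $r$ have a faithful representation on $\mathbb R^n$ with $n\le2r(p^2+q^2)$. Its condition number depends only on $p$, $q$, and $r$.*

**Proof.** *See Appendix B.* □

Intuitively, the representation stores the steps of Gaussian elimination together with rotations that select the pivots. When a pivot becomes small, a rotation can enlarge it, because the pivot has no poor local maximum as a function of the rotation.

## 5 The Non-Existence of Well-Conditioned Representations of Nonlinear Networks

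We first isolate the obstruction. Let $\mathcal E$ be a figure eight, that is, two circles of length one joined at a point $o$. The name below is borrowed from the metric theory of singularities [13].

**Definition 2** (Pair of Fast Loops). *A class $\mathcal C$ has a pair of fast loops at $V_0$ with scales $\ell\le\lambda\le\rho$ if there are*

1. *two closed paths $\gamma_1,\gamma_2$ in $\mathcal C$, based at $V_0$, each of length at most $\lambda$, and*
2. *a map $s:\{V\in\mathcal C:\|V-V_0\|\le\rho\}\to\mathcal E$ that is $(1/\ell)$-Lipschitz with respect to $\|\cdot\|$, such that $s(V_0)=o$ and $s\circ\gamma_i$ is homotopic, with endpoints fixed, to one turn around the $i$th circle.*

Each word in $\{1,2\}^T$ describes a moving target $V(\tau)$ that runs through $T$ loops, at any speed. We say that a continuous parameter path *follows* the word if $\|\psi(\theta(\tau))-V(\tau)\|\le\ell/4$ at all times.

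**Theorem 3.** *Let $\mathcal C$ have a pair of fast loops with scales $\ell\le\lambda\le\rho$, and let $\psi$ be a 1-Lipschitz representation.*

1. *If $\psi$ has $n$ parameters, then for every $\theta_0$ and $T$, at most $(1+\rho/\ell)^n$ of the $2^T$ words can be followed from $\theta_0$ without moving farther than $\rho/2$ from $\theta_0$.*
2. *If $\psi$ has $n$ parameters and is faithful with condition number $K$, then*
$$K\ge\frac{\rho}{4\lambda\,n\log_2(1+\rho/\ell)}.$$
3. *If $\Theta$ lies in a Hilbert space and $\psi$ is faithful with condition number $K$, then $K\ge c\,(\ell/\lambda)\sqrt{\log(\rho/\lambda)}$, where $c>0$ is universal.*

**Proof.** *See Appendix C.* □

We now apply this to networks. For $u=(w,b)$ let $\phi_u(x)=\tanh(w^\intercal x+b)$, and let
$$\mathcal T_k:=\Big\{a_0+\sum_{i=1}^ka_i\phi_{u_i}\Big\}.$$
We call units *distinct* if $a_i\ne0$, $w_i\ne0$, and $u_i\ne\pm u_j$ for $i\ne j$.

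**Theorem 4** (Nonexistence of Faithful Representations of Tanh Networks). *Let $k\ge7$, let the input dimension be arbitrary, and let $\nu$ have a density that is positive on some ball.*

1. *Let $\mathcal C\subseteq\mathcal T_k$ contain every network in $\mathcal T_k$ whose weights and biases lie in $[-3,3]$. Then $\mathcal C$ has no faithful representation on any convex subset of a finite-dimensional normed space or of a Hilbert space.*
2. *Let $V^\circ$ be any network with $j$ distinct units, where $3\le j\le k-4$. For all small $\epsilon>0$, the class $\mathcal T_k$ has a pair of fast loops within $O(\epsilon^2)$ of $V^\circ$, with $\ell,\lambda=\Theta(\epsilon^3)$ and $\rho=\Theta(\epsilon^2)$. The constants depend on $V^\circ$, $k$, and $\nu$.*

**Proof.** *See Appendix D.* □

Intuitively, a certain perturbation of one unit can be approximated by two units in two different ways. Switching between them changes the function very little, but temporarily requires a third unit. If three such pairs share one spare unit, then only one pair can switch at a time. The available configurations form the edges of a cube, without its faces, and this graph contains the two loops.

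For ReLU networks we obtain loops from rare inputs. Let $\mathcal R_k$ be the class of functions $a_0+\sum_{i=1}^ka_i\max\{0,w_i^\intercal x+b_i\}$ on $\mathbb R^2$. Under $\nu_\delta$, let $x_1$ be uniform on $[-2k^2,2k^2]$. Independently, let $x_2$ equal $1/2$ with probability $\delta^2$, and otherwise equal $0$ or $1$ with equal probabilities.

**Theorem 5.** *For every $k\ge5$ there is $c_k>0$ such that, for all sufficiently small $\delta>0$, every faithful representation of $\mathcal R_k\subseteq L^2(\nu_\delta)$ with $n$ parameters has*
$$K\ge\frac{c_k}{n\,\delta\log(1/\delta)}.$$
*Every faithful representation in a Hilbert space has $K\ge c_k\sqrt{\log(1/\delta)}$.*

**Proof.** *See Appendix E.* □

The representation in Theorem 5 may be designed with full knowledge of $\nu_\delta$. For a linear model, whitening would remove all dependence on $\delta$.

## 6 Discussion and Conclusion

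First, notice that the number of parameters enters the second bound of Theorem 3 only as a divisor. A bound obtained by counting distinguishable functions would have $1/n$ in its exponent, and modest overparameterization would defeat it. Here we count histories, of which there are exponentially more.

Second, the first part of Theorem 3 holds for every initialization and every learning rule. With $T=O(n\log(1+\rho/\ell))$, most words force the parameters to move a distance $\rho/2$, although the target moves at most $T\lambda$. Suppose that each step is no longer than the current error, as in steepest descent on half the squared error with step size at most one. Following such a word then takes at least $2\rho/\ell$ steps. The norm is arbitrary, so this includes descent in the maximum and spectral norms [14].

Lastly, our results have limits. They concern worst-case conditioning, and do not say that every training run meets the obstruction. The maps in Theorems 1 and 2 are Lipschitz rather than smooth, and we have not estimated their condition numbers. We do not settle deeper nonlinear networks, ReLU networks with smooth input densities, or rank $\min\{p,q\}-1$.

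In summary, a change of representation can in principle match a covariant learning rule up to a constant for a broad family of smooth classes and for bottlenecked linear networks. For one-hidden-layer tanh networks with seven or more units, the difficulty that motivates [4] is real: under the assumptions of Theorem 4, the desired parameters do not exist.

# A Proof of Theorem 1

In the appendices, $c$ and $C$ denote positive constants that may change from line to line, and $D^j$ is the closed unit ball of $\mathbb R^j$. We use two elementary facts: a convex body is bi-Lipschitz to a cube, and a locally bi-Lipschitz homeomorphism of compact metric spaces is bi-Lipschitz.

**Property 2** (Moving Hole). *If $W'$ is obtained from a compact connected $m$-manifold $W$ by attaching disjoint handles of index $j\ge2$, then there is a faithful map $W\times D^2\to W'$.*

*Proof.* Rounding corners is a bi-Lipschitz change, so we may take each handle to be $2D^j\times D^{m-j}$, attached along $\partial(2D^j)\times D^{m-j}$. Write $v=(v',v'')\in\mathbb R^2\times\mathbb R^{j-2}$. For $y\in D^2$, define a norm and a hole by
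$$N_y(v)=|v'|+|\det(v',y)|+|v''|,\qquad H_y=\{x:N_y(x-(y,0))<1/10\}.$$
Let $W_y$ be $W'$ with $H_y\times D^{m-j}$ removed from every handle, and let $Z=\{(P,y):P\in W_y\}$.

We first show that $Z$ is bi-Lipschitz to $W\times D^2$. The set $W_0$ is $W$ with a collar added along the attaching regions. It is bi-Lipschitz to $W$: tilt the side walls of the collar so that it lies under a Lipschitz graph over $\partial W$, and compress it into a collar neighborhood of $\partial W$.

Next, rescale the rays from the origin piecewise linearly to carry $\{N_0<1/10\}$ to $\{N_y<1/10\}$, fixing everything outside $D^j$. Then apply the time-one flow of $\zeta(x)(y,0)$, where $\zeta$ is smooth, equals one on $\frac32D^j$, and vanishes near $\partial(2D^j)$. The composition carries $H_0$ to $H_y$, and it and its inverse are jointly Lipschitz in $(x,y)$. This identifies $W_0\times D^2$ with $Z$.

It remains to show that the projection $Z\to W'$ is faithful. Put $g(x,y)=N_y(x-(y,0))$. We claim that if $g(x,y)<1/10$, then moving $y$ within $D^2$ by at most $6(1/10-g(x,y))$ raises $g$ to $1/10$.

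- If $|y|\le1/2$, move $y$ directly away from $x'$, or in any direction if $y=x'$. With $v'=x'-y$ we have $\det(v',y)=\det(v',x')$, so the second term of $g$ does not decrease. The first increases at rate one, and $y$ remains in $D^2$.
- If $|y|>1/2$, then $|x'||y|>1/5$ and the angle $\varphi$ between $x'$ and $y$ is acute. Rotate $y$ about the origin to increase $\varphi$. The first term does not decrease, and the second is $|x'||y|\sin\varphi$. While $g<1/10$ we have $\sin\varphi<1/2$, so the second term increases at rate at least $\sqrt3/10>1/6$.

Extend $\min\{g,1/10\}$ by $1/10$ outside the handles to get a Lipschitz function on $W'\times D^2$. If $(P,y)\in Z$ and $P'\in W'$, its value at $(P',y)$ is at least $1/10-Cd(P,P')$. By the claim, some $(P',y')\in Z$ has $|y-y'|\le6Cd(P,P')$. □

**Sufficiency.** Suppose the fundamental group is finite. Let $W$ be the universal cover of $\mathcal C$, multiplied by the sphere $S^{6-m}$ if $m\le4$. The natural map $W\to\mathcal C$ is faithful, and $W$ is compact and simply connected, of dimension $m'\ge5$.

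We use the standard fact that such a manifold is obtained from a single ball by attaching handles of indices $2,3,\ldots,m'$ in that order, with handles of equal index disjoint. This is [15, Theorems 4.8 and 8.1], applied to the complement of a ball. Applying Property 2 once for each index gives a faithful map $D^{m'}\times(D^2)^{m'-1}\to W$. Its domain is a convex body of dimension $3m'-2$.

**Necessity.** Let $\psi$ be faithful on a bounded convex set. It lifts to a 1-Lipschitz map $\tilde\psi$ into the universal cover. By compactness of $\mathcal C$, there is $\eta>0$ such that distinct points in a fiber of the cover are more than $\eta$ apart.

Let $\tilde V$ be within $\eta/(K+1)$ of $\tilde\psi(\theta)$. Choose $\theta'$ within $K\eta/(K+1)$ of $\theta$ that represents the projection of $\tilde V$. Then $\tilde\psi(\theta')$ and $\tilde V$ lie in the same fiber and are within $\eta$, so they are equal. By connectedness, $\tilde\psi$ is onto. The universal cover is therefore bounded, hence compact, and its fibers are finite. □

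# B Proof of Theorem 2

If $\Sigma$ is the second moment matrix, then $A\mapsto A\Sigma^{1/2}$ identifies the class isometrically with
$$X=\{A\in\mathbb R^{p\times q}:\operatorname{rank}A\le r\}$$
under the Frobenius norm. We prove faithfulness for the Frobenius distance. This implies faithfulness for $d$, because the domain is convex and $d$ is at least the Frobenius distance.

We show by induction on $r$ that the unit ball of $X$ is a faithful image of a cube. The case $r=0$ is trivial. Let $X'$ be the corresponding set for $(p-1,q-1,r-1)$, with unit ball $B'$, and let $\Lambda=\{A\in X:\|A\|=1\}$. The set $\Lambda$ is connected, since shrinking singular values joins each point to a matrix of rank one.

**Enlarging the pivot.** The group $G=SO(p)\times SO(q)$ acts on $\Lambda$ by $A\mapsto UAV^\intercal$. Give it a bi-invariant metric. An element $\xi$ of its Lie algebra acts linearly on matrices. Let $\pi(A)=A_{11}$ and $\tau=1/(2\sqrt r)$. There is $h>0$ such that
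$$\max_{|\xi|\le1}\big[\pi(\xi A)+\pi(\xi^2A)\big]\ge h\quad\text{whenever }A\in\Lambda,\ 0\le\pi(A)\le\tau.\tag{2}$$
By compactness, it suffices to show that the maximum is positive. If some $\pi(\xi A)\ne0$, use a small multiple of $\xi$. Otherwise the first row and column of $A$ vanish off the diagonal. The top singular value $\sigma\ge r^{-1/2}>\tau$ then has singular vectors orthogonal to $e_1$. Rotating $e_1$ toward them gives the pivot $\pi(A)\cos^2t+\sigma\sin^2t$, whose second derivative at zero is positive. This proves (2).

For small $\alpha\in(0,1)$, define
$$F(A)=\max_{|\xi|\le1}\pi(A+\alpha\xi A+\alpha^2\xi^2A),\qquad\Omega=\{A\in\Lambda:F(A)\ge\tau\}.$$
The function $F-\pi$ is $O(\alpha)$-Lipschitz, and we may assume $0\le F-\pi\le\tau/4$ on $\Lambda$.

Suppose $\tau/2\le F(A)<\tau$, so that (2) applies. A maximizer in (2) has $\pi(\xi A)\ge0$, since otherwise $-\xi$ would be better. Using it in $F$ gives $F(A)-\pi(A)\ge\alpha^2h$. Now let $\xi$ be a maximizer in the definition of $F(A)$. The lower right derivative of $F(e^{t\xi}A)$ at zero is at least
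$$\pi(\xi A)+\alpha\pi(\xi^2A)+\alpha^2\pi(\xi^3A)\ge\alpha h-C\alpha^2\ge\alpha h/2,\tag{3}$$
provided that $\alpha$ is small.

We deduce that the action map $G\times\Omega\to\Lambda$ is faithful. Let $(\gamma,A)\in G\times\Omega$, and let $A^*\in\Lambda$ be at a small distance $\eta$ from $\gamma A$. Then $B=\gamma^{-1}A^*$ has $F(B)\ge\tau-C\eta\ge\tau/2$. Choose $\beta\in G$ to maximize
$$\min\{F(\beta B),\tau\}-\tfrac{\alpha h}{4}\operatorname{dist}(\beta,1).$$
Comparison with $\beta=1$ gives $F(\beta B)\ge\tau/2$ and $\operatorname{dist}(\beta,1)\le4C\eta/(\alpha h)$. By (3), a maximizer cannot have $F(\beta B)<\tau$. So $(\gamma\beta^{-1},\beta B)$ lies in $G\times\Omega$, maps to $A^*$, and is within $O(\eta)$ of $(\gamma,A)$. Since $\Lambda$ is connected, the map is onto. Distant targets are then covered because $G\times\Omega$ is bounded.

**The shape of $\Omega$.** A point of $\Lambda$ with positive pivot is a positive multiple of
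$$\begin{pmatrix}1&b^\intercal\\a&ab^\intercal+A'\end{pmatrix},\qquad z=(a,b,A')\in\mathbb R^{p-1}\times\mathbb R^{q-1}\times X'.$$
These coordinates are bi-Lipschitz on compact sets. Put $t\cdot z=(ta,tb,t^2A')$ and $S=\{z:\max(|a|,|b|,\|A'\|^{1/2})=1\}$. For $z\in S$,
$$\pi(t\cdot z)=\big(1+t^2(|a|^2+|b|^2)+t^4\|ab^\intercal+A'\|^2\big)^{-1/2}.$$
Where this lies in $[3\tau/4,\tau]$, the value $t$ lies in a fixed compact subinterval of $(0,\infty)$ and the derivative in $t$ is at most $-c$. For small $\alpha$, it follows that $F(t\cdot z)$ crosses $\tau$ exactly once, at a time $t(z)$ that is Lipschitz in $z$. Reparameterize each ray piecewise linearly, fixing small $t$ and sending $t(z)$ to one. This is a bi-Lipschitz homeomorphism from $\Omega$ onto $D^{p-1}\times D^{q-1}\times B'$.

**Completing the induction.** Since $p,q\ge3$, the group $G$ has finite fundamental group. Theorem 1, the induction hypothesis, and the preceding two steps give a faithful map $\chi:[-1,1]^N\to\Lambda$. For $(y,t)\in\mathbb R^N\times\mathbb R$, define
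$$R=\|y\|_\infty+|t|,\qquad\psi(y,t)=R\,\chi(y/R),\qquad\psi(0)=0.$$
The map $(y,t)\mapsto y$ takes $\{R=1\}$ faithfully onto the cube, so $\psi$ is the homogeneous extension of a faithful map between unit spheres. In any normed space, $\|Re-R'e'\|$ is within universal factors of $|R-R'|+\min\{R,R'\}\|e-e'\|$ for unit vectors $e,e'$. Hence $\psi$ maps $\mathbb R^{N+1}$ faithfully onto $X$, and the convex body $\{R\le1\}$ faithfully onto its unit ball.

Each step of the induction adds at most $3\dim G+p+q\le2(p^2+q^2)$ parameters. □

# C Proof of Theorem 3

**Part 1.** We may assume that some word can be followed, so that $\|\psi(\theta_0)-V_0\|\le\ell/4$. Let $\Theta_0$ consist of the parameters within $\rho/2$ of $\theta_0$. Then $s\circ\psi$ is defined on the convex set $\Theta_0$. It lifts to a $(1/\ell)$-Lipschitz map $\tilde s$ into the universal cover of $\mathcal E$, which is the Cayley tree of the free group on two generators. Choose the lift with $\tilde s(\theta_0)$ within $1/4$ of the identity.

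Suppose a path in $\Theta_0$ follows a word. Its image in $\mathcal E$ stays within $1/4$ of $s(V(\tau))$. Distances below $1/2$ in the tree are preserved by the covering map, so by continuity the two lifted paths also stay within $1/4$. The path therefore ends at a parameter whose image under $\tilde s$ is within $1/4$ of the vertex named by the word.

Distinct words of length $T$ name vertices at distance at least two, so the corresponding parameters are at least $\ell$ apart. By comparing volumes, a ball of radius $\rho/2$ in an $n$-dimensional normed space contains at most $(1+\rho/\ell)^n$ such points.

**Part 2.** Choose $\theta_0$ with $\psi(\theta_0)=V_0$. Divide each loop into pieces of length at most $\ell/(4K+4)$. Lift the division points one after another using Definition 1, and join the lifts by segments. From any preimage of $V_0$, this follows the loop by a path of length at most $K\lambda$ that ends at another preimage.

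With $T=\lfloor\rho/(2K\lambda)\rfloor$, all $2^T$ words are thus followed inside $\Theta_0$. Part 1 gives $T\le n\log_2(1+\rho/\ell)$, and so $\rho/(2K\lambda)\le T+1\le2n\log_2(1+\rho/\ell)$.

**Part 3.** Carry out the same construction one letter at a time. Each word $w$ of length at most $T$ receives a parameter $\theta_w$ with $\tilde s(\theta_w)=w$. These words form a complete binary tree, and
$$\ell\operatorname{dist}(w,w')\le\|\theta_w-\theta_{w'}\|\le K\lambda\operatorname{dist}(w,w').$$
Every embedding of the complete binary tree of depth $T$ in a Hilbert space has distortion at least $c\sqrt{\log T}$ [16]. If $K<\frac14\sqrt{\rho/\lambda}$, then $T\ge\sqrt{\rho/\lambda}$ and the claim follows. Otherwise it is immediate. □

# D Proof of Theorem 4

We need to read local moments of the weights from the function, in a way that no choice of the other units can disturb. Related moment comparisons are used for mixture models [17], and the use of the poles of tanh follows Fefferman [18].

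**Property 3.** *Let $g$ be a smooth odd function of $u=(w,b)$ with compact support in $\{w\ne0\}$. For every $k$ there is $C$ such that, for all weights,*
$$\Big|\sum_{i=1}^ka_ig(u_i)\Big|\le C\Big\|a_0+\sum_{i=1}^ka_i\phi_{u_i}\Big\|.$$

*Proof.* Otherwise there are networks $V_N$ with $\sum_ia_ig(u_i)=1$ and $\|V_N\|\to0$. We pass to subsequences freely. We may assume that each $u_i$ is of one of three types:

- (I) it converges to a point with $w\ne0$;
- (II) it converges to a point with $w=0$;
- (III) it tends to infinity, and $u_i/|u_i|$ converges.

Replacing $(a_i,u_i)$ by $(-a_i,-u_i)$ changes neither side, so we may also assume that no two limits of type I are opposite. Let $\mu_N=\sum_{\text{type I}}a_i\delta_{u_i}$, and write $V_N=\int\phi_u\,d\mu_N+Q_N$. For large $N$ we have $\int g\,d\mu_N=1$.

*The limit of the type I units.* Let $M_N$ be the largest absolute value of a moment of $\mu_N$ of degree less than $k$. For smooth $h$, apply
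$$h(u)=h(u_1)+\sum_l(u-u_1)_l\int_0^1\partial_lh(u_1+t(u-u_1))\,dt$$
at the first atom, then to each integral at the second atom, and so on. This produces a polynomial of degree less than $k$ that agrees with $h$ at all atoms. Its coefficients are bounded by $C\|h\|_{C^k}$, with the norm taken on a fixed ball. Hence $|\int h\,d\mu_N|\le CM_N\|h\|_{C^k}$.

Taking $h=g$ shows that $M_N\ge c$. The same bound shows that a subsequence of $\mu_N/M_N$ converges to a distribution. The limit is nonzero, since one of its moments is $\pm1$. It is supported on the type I limits, so it is a finite combination of derivatives of point masses. Therefore $\int\phi_u(x)\,d\mu_N/M_N$ converges pointwise to
$$P(x)=\sum_{i,l}p_{i,l}(x)\tanh^{(l)}(w_i^\intercal x+b_i),$$
where $i$ now indexes the different limits and the polynomials $p_{i,l}$ are not all zero.

*On almost every line, $P$ has a complex pole.* On such a line the arguments are $\omega_it+\beta_i$, with $\omega_i\ne0$ and $(\omega_i,\beta_i)\ne\pm(\omega_j,\beta_j)$, and the nonzero polynomials remain nonzero. Among indices with a nonzero polynomial, choose $i$ with $|\omega_i|$ largest.

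For each odd prime $m$, the point $t_m=(-\beta_i+\sqrt{-1}\,\pi m/2)/\omega_i$ is a pole of unit $i$. It is a pole of another such unit $j$ only if $\beta_j/\omega_j=\beta_i/\omega_i$ and $m\omega_j/\omega_i$ is an integer. The first condition forces $0<|\omega_j/\omega_i|<1$, so the second holds for at most one prime. For large $m$, the nonzero $p_{i,l}$ with largest $l$ does not vanish at $t_m$. Its term has a pole of higher order than all other terms, so $P$ has a pole at $t_m$.

*The other units cannot cancel this pole.* Since $\|V_N\|/M_N\to0$, we may assume that $Q_N/M_N\to-P$ almost everywhere on a ball. Shrink the ball so that its closure avoids the zeros of the limiting affine functions defined by $u_i/|u_i|$ for type III. After sign changes, the argument $z_i$ of each unit in $Q_N$ converges uniformly there to a constant or to $+\infty$. So $D_N=\prod_i(1+e^{-2z_i})$ converges uniformly to a constant $D>0$.

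Choose a line meeting the ball on which $P$ has a pole and the convergence holds almost everywhere in the ball. On this line, $E_N=D_NQ_N/M_N$ is a sum of at most $2^k$ real exponentials. Its derivative is identically zero or has fewer than $2^k$ zeros. After passing to a subsequence along which these zeros converge, we find an interval on which every late $E_N$ is monotone. Between two points of convergence in this interval, the $E_N$ are uniformly bounded, so they converge to $-DP$ as distributions.

Each $E_N$ is annihilated by $\prod_l(\partial_t-\lambda_l)/(1+|\lambda_l|)$, where the $\lambda_l$ are its exponents. Along a subsequence, each factor converges to a nonzero operator. Thus $P$ satisfies a nonzero linear differential equation with constant coefficients on an interval, and agrees there with an entire function. This contradicts the existence of a pole. □

Applying Property 3 to differences of networks shows that $V\mapsto\sum_ia_ig(u_i)$ is well defined and Lipschitz on $\mathcal T_k$.

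**The loops.** For $t\in[-1,1]$, define the signed measure
$$\mu_t=\frac{t^2+t-2}{2}\,\delta_{t-1}+(3-t^2)\,\delta_t+\frac{t^2-t-2}{2}\,\delta_{t+1}.$$
Its moments of degrees $0,1,2,3$ are
$$1,\qquad0,\qquad-2,\qquad t^3-7t.\tag{4}$$
It has only two atoms when $t=\pm1$.

Write $V^\circ=a_0+\sum_{i\le j}a_i\phi_{u_i}$. Add fixed distinct units $u_{j+1},\ldots,u_{k-4}$ with coefficients $a_i=\epsilon^2$. Let $\Gamma$ be the union of the edges of $[-1,1]^3$, and for $t\in\Gamma$ put
$$V_t(x)=a_0+\sum_{i=1}^3a_i\int\tanh(w_i^\intercal x+b_i+\epsilon y)\,d\mu_{t_i}(y)+\sum_{i=4}^{k-4}a_i\phi_{u_i}(x).$$
At least two coordinates of $t$ are $\pm1$, so $V_t$ uses at most $7+(k-7)=k$ units.

Expand each integrand to second order in $y$. The remainder and its derivative in $y$ are $O(\epsilon^3)$ for $|y|\le2$, uniformly in $x$. By (4), the integral of the quadratic part does not depend on $t$. Hence $\|V_t-V^\circ\|\le C\epsilon^2$, and $t\mapsto V_t$ is $C\epsilon^3$-Lipschitz. Let $V_0=V_{(1,1,1)}$.

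**The map to the figure eight.** For $i\le k-4$, choose a smooth compactly supported cutoff $\chi_i$ equal to one near $u_i$. Choose the supports and their negatives to be pairwise disjoint and contained in $\{w\ne0\}$. A unit is *in zone $i$* if $u$ or $-u$ lies in the support of $\chi_i$.

Apply Property 3 to the odd extension of $\chi_i(u)(b-b_i)^l$, for $l=0,1,2,3$. This gives Lipschitz functions $m_{i,l}$ on $\mathcal T_k$, with constants independent of $\epsilon$. They are the moments of a signed measure on the line that has at most as many atoms as there are units in zone $i$.

For $i\le3$, normalize this measure to have mass one, and let $v_i$ and $\kappa_i$ be its second and third central moments. These are Lipschitz near $V^\circ$, since $m_{i,0}(V^\circ)=a_i\ne0$. By (4),
$$v_i(V_t)=-2\epsilon^2,\qquad\kappa_i(V_t)=\epsilon^3(t_i^3-7t_i).$$
Take $\rho=c\epsilon^2$ with $c$ small. Every $V\in\mathcal T_k$ within $\rho$ of $V_0$ then has $v_i\in[-3\epsilon^2,-\epsilon^2]$ for $i\le3$, and $m_{i,0}\ne0$ for $i>3$. So each of the first three zones contains at least two units, and each of the other $k-7$ zones contains at least one. At least two of the first three zones must contain exactly two units.

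For a centered measure of mass one on two points $y_1,y_2$, the identity $y^2=(y_1+y_2)y-y_1y_2$ on its support gives $v=-y_1y_2$ and $\kappa=(y_1+y_2)v$. If $v<0$, then $y_1$ and $y_2$ have the same sign, so $|\kappa|\ge2|v|^{3/2}$.

Let $S_i(V)$ be $-\kappa_i/(2|v_i|^{3/2})$, clipped to $[-1,1]$. We have shown that at least two of these three numbers are $\pm1$. Thus $S=(S_1,S_2,S_3)$ maps the entire $\rho$-neighborhood of $V_0$ in $\mathcal T_k$ into $\Gamma$. It is $C\epsilon^{-3}$-Lipschitz. Moreover, $S_i(V_t)$ is the clipped value of $(7t_i-t_i^3)/(4\sqrt2)$. Since $6>4\sqrt2$, the map $t\mapsto S(V_t)$ takes each edge to itself and fixes its endpoints.

Choose two edges at $(1,1,1)$. The other ten edges form a connected graph containing all vertices. Collapsing that graph to a point gives a Lipschitz map $\Gamma\to\mathcal E$, and we let $s$ be its composition with $S$. Let $\gamma_i$ be the path $V_t$ as $t$ crosses the $i$th chosen edge and returns through the collapsed graph. This is a pair of fast loops with $\ell=c\epsilon^3$ and $\lambda=C\epsilon^3$, which proves part 2.

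For part 1, take $V^\circ$ to have $k-4$ units with $a_0=0$, $a_i=1$, $w_i=e_1$, and different biases in $(0,1)$. All weights of $V_t$ then lie in $[-3,3]$. The loops therefore lie in $\mathcal C$, and $s$ restricts to $\mathcal C$. Both lower bounds on $K$ in Theorem 3 tend to infinity as $\epsilon\to0$. □

# E Proof of Theorem 5

We construct a pair of fast loops with $\ell,\lambda=\Theta(\delta)$ and $\rho=\Theta(1)$. All constants depend only on $k$.

**The loops.** Let $q=k-2\ge3$. For a $q\times q$ doubly stochastic matrix $A$, put
$$V_A(x)=\sum_{i,j}A_{ij}\max\{0,\ x_1-(1-x_2)\,i-x_2\,kj\}.$$
The kink of unit $(i,j)$ crosses the lines $x_2=0,\frac12,1$ at $i$, $m_{ij}:=(i+kj)/2$, and $kj$. The points $m_{ij}$ are at least $1/2$ apart. On the two outer lines $V_A$ does not depend on $A$, so $A\mapsto V_A$ is $C\delta$-Lipschitz.

Identify permutations with their matrices. On the segment between two permutations that differ by a transposition, $A$ has at most $k$ nonzero entries. Let $V_0=V_I$, and let the loops be the polygonal paths
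$$I\to(12)\to(123)\to(23)\to I,\qquad I\to(13)\to(123)\to(23)\to I.$$
They lie in $\mathcal R_k$ and have length at most $C\delta$.

**Reading the matrix from the function.** For $V\in\mathcal R_k$, let $\kappa_h$ be the second derivative of $V(\cdot,h)$, as a signed measure on $(-2k^2,2k^2)$. A unit contributes an atom of mass $a|w_1|$ where its kink crosses this segment, and this mass does not depend on $h$. Integrating by parts twice shows that the integral against $\kappa_h$ of a fixed smooth compactly supported function is $C$-Lipschitz in $V$ for $h\in\{0,1\}$, and $C/\delta$-Lipschitz for $h=1/2$.

Fix a smooth $\zeta$ with values in $[0,1]$ that equals one on $[-1/8,1/8]$ and is supported in $(-1/4,1/4)$. Define
$$\alpha_{ij}(V)=\int\zeta(x_1-m_{ij})\,d\kappa_{1/2},$$
so that $\alpha_{ij}(V_A)=A_{ij}$.

For $e\in\{1,2\}$, let $S_e$ be the set of entries used on the first segment of loop $e$. It has $k$ elements: a $2\times2$ block and $q-2$ diagonal entries. Call $V$ *$e$-regular* if $\alpha_{ij}\ge1/4$ on $S_e$ and $\alpha_{ij}\le3/4$ on the block.

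**Property 4.** *There is $\rho>0$, independent of $\delta$, such that if $V$ is $e$-regular and $\|V-V_0\|\le\rho$, then every row and column sum of $(\alpha_{ij})_{(i,j)\in S_e}$ is within $1/100$ of one.*

*Proof.* Each of the $k$ disjoint intervals $|x_1-m_{ij}|<1/4$, $(i,j)\in S_e$, contains a kink on the middle line. This accounts for all $k$ units, so we may label them by $S_e$. Each has mass at least $1/4$. In particular, $\kappa_0$ and $\kappa_1$ are nonnegative.

Test $\kappa_0$ with a nonnegative smooth function that vanishes at $1,\ldots,q$ and equals one at the points of $[-k^2,k^2]$ that are at least $1/8$ from these. The integral is at most $C\rho$, which is less than $1/4$ for small $\rho$. So every kink that crosses the bottom line in $[-k^2,k^2]$ does so within $1/8$ of some $i$. The same holds on the top line for the points $kj$.

Call a unit *good* if it crosses the bottom line within $1/4$ of some $i$, or the top line within $1/4$ of some $kj$. Its middle crossing lies in $(0,k^2/2)$ and is the average of the outer crossings, so both outer crossings lie in $[-k^2,k^2]$. They are therefore within $1/8$ of some $i$ and some $kj$. Its middle crossing is then within $1/8$ of $m_{ij}$, so its label is $(i,j)$ and its mass is exactly $\alpha_{ij}$.

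Testing $\kappa_0$ with $\zeta(x_1-i)$ and $\kappa_1$ with $\zeta(x_1-kj)$ shows that the masses of the good units have row and column sums $1\pm C\rho$. A row outside the block has only one unit, which must be good. A row of the block has two, and a good one has mass at most $3/4$, so both must be good. Thus all units are good, and the claim holds for small $\rho$. □

**The map to the figure eight.** Within distance $\rho$ of $V_0$, call $V$ *$e$-active* if it is $e$-regular and $\alpha_{1,e+1}\in[1/3,2/3]$. An $e$-regular function has $\alpha_{ij}=0$ outside $S_e$, so no function is regular for both values of $e$. If $V$ is $e$-active, let $s(V)$ be the point at position $3\alpha_{1,e+1}-1$ on circle $e$. Otherwise let $s(V)=o$.

By Property 4, an active function satisfies the inequalities defining regularity with a margin of at least $1/20$. Suppose that $V$ is $e$-active and that $\eta=\max_{i,j}|\alpha_{ij}(V)-\alpha_{ij}(V')|\le1/20$. Then $V'$ is $e$-regular, so $s(V)$ and $s(V')$ are within $3\eta$. If neither function is active, their images coincide. If $\eta>1/20$, their images are within $\operatorname{diam}\mathcal E=1<20\eta$. Hence $s$ is $C/\delta$-Lipschitz.

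On the first segment of loop $e$, the entry $A_{1,e+1}$ runs from zero to one, so $s$ makes one turn around circle $e$. On each other segment, some entry of $S_1$ and some entry of $S_2$ vanish, so $s=o$. We therefore have a pair of fast loops with the stated scales, and both bounds follow from Theorem 3. □
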